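\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Rad}{\mathfrak{R}_P}

\title{Mesh-uniform error estimates for a hybrid FEM-PINN method\\ for parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we analyze the hybrid FEM-PINN method of Feng, Shangguan, Tang and Wan, which uses $N$ finite elements in time, networks of width $M$ in space, and $P$ random spatial samples. For the heat equation and linear elements, the known error bound has order $N^{-1}+NM^{-1/2}+NP^{-1/4}$. For solutions of Barron-type regularity we prove the order $N^{-2}+M^{-1/2}+P^{-1/2}$, up to a logarithmic factor, for the same loss. This holds if the initial datum is built into the ansatz as a constant in time, and for the original ansatz if the datum vanishes or $M\ge 4P+2$. No constraint is placed on the time derivative of the trial functions. The proof applies statistical learning bounds to a discrete antiderivative of the residual, whose complexity does not grow with $N$. It covers every polynomial degree, a class of semilinear equations, and the collocation projection. Lower bounds show that the Galerkin order $2\lceil k/2\rceil$ for degree $k$ is exact, and that $1/2$ is the best dimension-independent exponent in both $M$ and $P$.
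\end{abstract}

\section{Introduction}
Parabolic equations in many space variables are out of reach of spatial meshes, and physics-informed neural networks (PINNs) \cite{raissi} are a common alternative. The time variable, however, can still be meshed. The hybrid FEM-PINN method of Feng, Shangguan, Tang and Wan \cite{fstw} expands the solution in temporal finite elements and represents the coefficients by networks. It then minimizes the projected residual at random spatial points.

For the heat equation in dimension $d$, with $N$ linear elements, two-layer networks of width $M$ and $P$ samples, Theorem 3.1 of \cite{fstw} bounds the $L^2(0,T;L^2(\Omega))$ error, with probability $1-\delta$, by
\begin{equation}\label{old}
C\Bigg(N^{-1}+Nd^{\frac12}M^{-\frac12}+\sqrt{N^2dM^{-1}+N^2d\sqrt{\frac{\ln d}{P}}+\sqrt{\frac{\ln(2/\delta)}{P}}}\ \Bigg).
\end{equation}
This bound diverges when the time mesh is refined with $M$ and $P$ fixed. The authors of \cite{fstw} expect the temporal order $N^{-2}$, and they leave collocation and nonlinear equations open. The present paper addresses all of these points.

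\subsection{Related work}
Three lines of research are relevant here.

\paragraph{Hybrid and time-discrete methods:}
Gu and Ng \cite{gu} combine orthogonal polynomials in time with networks in space and estimate the approximation error. Akrivis, Makridakis and Smaragdakis \cite{ams} use discrete maximal regularity to prove stability and convergence of Runge--Kutta and Galerkin PINNs. Jin, Rao and Zhou \cite{jrz} develop this approach for subdiffusion. The last two works give convergence theorems for losses that are integrated exactly in space. To our knowledge, \eqref{old} is the best available estimate for the method of \cite{fstw} that includes the sampling error.

\paragraph{Generalization bounds:}
Global Rademacher bounds for two-layer PINNs, as in \cite{luo}, give $P^{-1/2}$ for the loss and hence $P^{-1/4}$ for the error. For elliptic problems with Barron solutions, Xu, Li and Huang \cite{xlh} improve the error exponent to $(3d+2)/(12d+4)$, which still tends to $1/4$. Minimax rates on Sobolev classes are studied in \cite{lu}, and Barron approximation for parabolic equations in \cite{choi}. We use the fast rates for smooth losses of Srebro, Sridharan and Tewari \cite{sst}. Their theorem does not by itself remove the factor $N$, because the residual contains difference quotients of networks.

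\paragraph{Galerkin approximation of a first derivative:}
Dupont \cite{dupont} showed that the standard Galerkin method can lose an order on first-order problems. A difference between odd and even degrees was observed numerically in \cite{peterson}, and was established for periodic spatial discretizations by Antonopoulos and Mitsotakis \cite{am}. We find the same dichotomy for the overdetermined temporal system of \cite{fstw}. Working with time primitives to obtain $L^2$ estimates is also a classical device; see Baker \cite{baker}.

\subsection{Our contribution}
Our results are the following.
\begin{itemize}
\item We bound the error of \emph{every} admissible network by its empirical loss, a temporal error, and a statistical term of order $P^{-1/2}\ln^{3/2}P$. The constant is independent of $N$ and of the width, and no Barron regularity is needed (Theorem \ref{thm:post}). The main new step is to generalize a discrete antiderivative of the residual instead of the residual itself.
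\item For Barron-type solutions we replace \eqref{old} by $N^{-2}+M^{-1/2}+P^{-1/2}\ln^{3/2}P$, under the conditions of Theorem \ref{thm:main}. To certify accuracy $\varepsilon$, \eqref{old} needs $N\sim\varepsilon^{-1}$, $M\sim\varepsilon^{-4}$ and $P\sim\varepsilon^{-8}$. Our bound needs $N\sim\varepsilon^{-1/2}$ and, up to logarithms, $M\sim P\sim\varepsilon^{-2}$, with one hidden layer shared by all coefficients.
\item Both theorems hold for higher degrees, for collocation, and for semilinear equations such as $u_t-\Delta u+u^3-u=f$.
\item We prove lower bounds in $N$, $M$ and $P$ (Theorem \ref{thm:lower}). In particular, quadratic Galerkin elements have order two, and not the order three expected in \cite{fstw}.
\end{itemize}
Section \ref{sec:prelim} fixes the problem and the time discretizations. Section \ref{sec:method} states the upper bounds, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:concl} lists what remains open. The proofs are in the appendices.

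\section{Preliminaries}\label{sec:prelim}
\subsection{Model problem}
Let $\Omega\subset[-1,1]^d$ be a Lipschitz domain, equipped with the uniform probability measure. We write $\|\cdot\|$ for the norm of $L^2(0,T;L^2(\Omega))$. Consider
\begin{equation}\label{pde}
\partial_tu+Au+F(u)=f\ \text{ in }\Omega\times(0,T],\qquad u=0\ \text{ on }\partial\Omega,\qquad u(\cdot,0)=u_0 .
\end{equation}
Here $A=-\nabla\cdot(D\nabla)$, where the matrix $D\in C^1(\overline\Omega)$ is symmetric and uniformly positive definite. The Dirichlet eigenvalues of $A$ are $0<\lambda_1\le\lambda_2\le\cdots$. We assume
\[
F\in C^1(\R),\qquad F(0)=0,\qquad F'\ge-\mu\quad\text{for some }\mu<\lambda_1 .
\]
The heat equation is the case $A=-\Delta$, $F=0$. For $A=-\Delta$ we have $\lambda_1\ge d\pi^2/4>1$, so $F(u)=u^3-u$ is allowed.

\subsection{Continuous time finite element method}
Let $\tau=T/N$, $t_n=n\tau$ and $I_n=(t_{n-1},t_n]$. Let $V$ be one of the spaces of piecewise polynomials of degree at most $k$ specified below, and put $V_0=\{v\in V:v(0)=0\}$. Each scheme measures a residual $h(t)$ by a seminorm $|h|_*$. It also comes with a measure $\mathrm{d}_\tau t$ of mass $T$ on $[0,T]$. The associated space, inner product and norm are $L^2_\tau$, $(\cdot,\cdot)_\tau$ and $\|\cdot\|_\tau$. The Lebesgue inner product on $(0,T)$ is $(\cdot,\cdot)$.

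\subsubsection{Galerkin projection}
In scheme (G), $V$ consists of all continuous piecewise polynomials of degree $k\ge1$. Its basis $\{\phi_j\}_{j=0}^{kN}$ is the Lagrange basis at equispaced nodes. We take $\mathrm{d}_\tau t=\mathrm{d}t$ and
\[
|h|_*^2=\tau^{-1}\sum_{j=0}^{kN}(h,\phi_j)^2 .
\]
For $k=1$ this is the scheme to which \eqref{old} refers.

\subsubsection{Collocation projection}
Given nodes $0<s_1<\dots<s_K\le1$, let $\mathrm{d}_\tau t$ be the composite interpolatory quadrature rule and
\[
|h|_*^2=\tau\sum_{n=1}^N\sum_{i=1}^Kh(t_{n-1}+\tau s_i)^2 .
\]
In scheme (C), $V$ is a spline space of degree $k\ge2$ and any fixed smoothness from $C^1$ to $C^{k-1}$, with the clamped B-spline basis. The nodes are $K\ge k+1$ Gauss points. This includes the cubic Hermite and cubic spline spaces of \cite{fstw}. In scheme (R), the space and basis are those of (G) with $k\ge2$, and the nodes are the $K=k$ right Radau points. Derivatives at mesh points are taken from the left.

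With each scheme we associate an order $q$ and a space $X$ of functions of time:
\begin{center}
\begin{tabular}{lll}
\toprule
Scheme & Order $q$ & Space $X$\\
\midrule
(G) & any integer with $1\le q\le2\lceil k/2\rceil$ & $W^{q+1,1}(0,T)$\\
(C) & $k$ & $W^{k+2,1}(0,T)$\\
(R) & $k+1$ & $W^{k+2,1}(0,T)$\\
\bottomrule
\end{tabular}
\end{center}
All the bases have the following standard properties. They satisfy $\sum_j\phi_j=1$, $\sum_j|\phi_j|\le C_k$ and $\phi_j(0)=\delta_{j0}$. At most $k+1$ basis functions are nonzero at any time. The coefficients of $v\in V$ are bounded by $C_k\|v\|_\infty$. Finally, $\phi_0$ is supported in $[0,\tau]$ and $|\phi_0'|\le C_k/\tau$.

\section{Methodology}\label{sec:method}
\subsection{The hybrid FEM-PINN method}
Fix $\nu\in C^2(\overline\Omega)$ with $\nu=0$ on $\partial\Omega$, and let $\sigma=\tanh$. The trial functions are
\begin{equation}\label{ansatz}
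u_\theta(\x,t)=u_0(\x)\ell(t)+\nu(\x)\sum_{j\ge1}\omega_j(\x)\phi_j(t),\qquad \theta=(\omega_j)_{j\ge1},
\end{equation}
where each $\omega_j$ is a two-layer network $\sum_mc_m\sigma(\w_m\cdot\x+b_m)$. The lifting $\ell$ is either $\phi_0$, as in \cite{fstw}, or the constant $1$. For independent uniform samples $\x_1,\dots,\x_P\in\Omega$, the empirical loss is
\[
\Lh(\theta)=\frac1P\sum_{p=1}^P|R_\theta(\x_p,\cdot)|_*^2,\qquad R_\theta=\partial_tu_\theta+Au_\theta+F(u_\theta)-f .
\]
This is the loss of \cite{fstw} multiplied by $\tau^{-1}$ or $\tau$, so the minimizers are unchanged. As in \eqref{old}, the same spatial samples are used at all times. In scheme (G) there is one more equation than there are unknown coefficients. The projected system need not have an exact solution, and our upper bounds do not use one.

For $s\in\{2,3\}$ define the weight and the path norm
\[
\varpi(\w,b)=(1+|\w|_1)^2(1+|\w|_1+|b|)^{s-2},\qquad \|\omega\|_{\mathcal P}=\sum_m|c_m|\,\varpi(\w_m,b_m).
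\]
Let $\Theta_Q$ be the set of all $\theta$, of arbitrary widths, with $\|\omega_j\|_{\mathcal P}\le Q$ for every $j$. Let $\Theta_{Q,M}\subset\Theta_Q$ consist of those $\theta$ whose networks share one hidden layer of at most $M$ neurons. Neighboring coefficients in $\Theta_Q$ are unrelated, so $\partial_tu_\theta$ can be as large as a multiple of $NQ$.

Write $A(\nu\omega)=\sum_{|\alpha|\le2}\beta_\alpha\partial^\alpha\omega$, and let $\kappa$ be the largest of the sup norms of $\nu$ and the $\beta_\alpha$. For $P\ge3$ and $0<\delta<1$, set
\[
\epsilon_P=\sqrt{\frac{\Lambda\ln^3P+\ln(1/\delta)}{P}},\qquad
\Lambda=\begin{cases}d+1,&s=2,\\ \ln(2d+2),&s=3.\end{cases}
\]

\subsection{Error analysis}
We first state the tools for the temporal, approximation and statistical errors. Lemmas \ref{lem:time}--\ref{lem:rad} are proved in Appendix \ref{app:lemmas}.

\subsubsection{A discrete antiderivative}
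\begin{lemma}\label{lem:time}
For each scheme there are linear maps $J:L^2_\tau\to C[0,T]$ and $\mathcal R:X\to V$ with the following properties, where $C$ depends only on $k$, $K$ and $T$.
\begin{enumerate}
\item[(a)] $Jh(t)=(h,G_t)_\tau$ with $|G_t|\le C$. Moreover, $\|Jh\|_\infty\le C|h|_*$ and $|h|_*\le C\|h\|_\tau$.
\item[(b)] $Jv'=v-v(0)$ for $v\in V$, and $(Jh,h)_\tau\ge0$ for $h\in L^2_\tau$.
\item[(c)] $\|a(0)+Ja'-a\|_\infty\le C\tau^q\|a\|_X$ for $a\in X$.
\item[(d)] $\mathcal Ra(0)=a(0)$ and $\|\mathcal Ra-a\|_\infty+|(\mathcal Ra-a)'|_*\le C\tau^q\|a\|_X$ for $a\in X$.
\item[(e)] $\|v\|_{L^2(0,T)}\le C\|v\|_\tau$ for $v\in V_0$.
\end{enumerate}
\end{lemma}

\subsubsection{Barron-type functions and approximation property}
A real function $g(\x,t)=\int_{\R^d}e^{i\bm\xi\cdot\x}\hat g(\bm\xi,t)\dd\bm\xi$ belongs to $\mathcal B^{s+1}(X)$ if
\[
\|g\|_{\mathcal B}=\int_{\R^d}(1+|\bm\xi|_1)^{s+1}\|\hat g(\bm\xi,\cdot)\|_X\dd\bm\xi<\infty .
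\]
By Fubini's theorem, this asks that the time derivatives of $g$ occurring in $X$ be integrable in time with values in the usual spectral Barron space $\mathcal B^{s+1}$. The next lemma is a variant of the representations of Barron \cite{barron} and Siegel and Xu \cite{sx}. It keeps the path norms bounded independently of the width.

\begin{lemma}\label{lem:rep}
For $g\in\mathcal B^{s+1}(X)$ there is a random element $(a,\w,b)$ of $X\times\R^d\times\R$ such that
\[
g(\x,t)=\E\big[a(t)\sigma(\w\cdot\x+b)\big]\ \text{ on }[-1,1]^d\times[0,T],\qquad \varpi(\w,b)\|a\|_X\le C\|g\|_{\mathcal B}.
\]
The inequality holds for every realization, and $C$ is an absolute constant.
\end{lemma}

\subsubsection{Path norm and Rademacher complexity}
For a class $\mathcal G$ of functions on $\Omega$ and independent random signs $\zeta_p$, the worst-case Rademacher complexity is
\[
\Rad(\mathcal G)=\sup_{\x_1,\dots,\x_P\in\Omega}\E_\zeta\sup_{h\in\mathcal G}\Big|\frac1P\sum_{p=1}^P\zeta_ph(\x_p)\Big| .
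\]

\begin{lemma}\label{lem:rad}
Let $\mathcal W=\{\nu\omega:\|\omega\|_{\mathcal P}\le1\}$. All functions in $\mathcal W$ and $A\mathcal W$ are bounded by $\kappa$, and $\Rad(\mathcal W)+\Rad(A\mathcal W)\le C\kappa\sqrt{\Lambda/P}$ with an absolute constant $C$.
\end{lemma}

The following is \cite[Theorem 1]{sst} for the squared loss, combined with Young's inequality.

\begin{lemma}[\cite{sst}]\label{lem:sst}
Let the functions in $\mathcal G$ be bounded by $B$. With probability at least $1-\delta$, every $h\in\mathcal G$ satisfies
\[
\|h\|_{L^2(\Omega)}^2\le\frac2P\sum_{p=1}^Ph(\x_p)^2+C\Big(\Rad(\mathcal G)^2\ln^3P+\frac{B^2\ln(1/\delta)}P\Big),
\]
where $C$ is an absolute constant.
\end{lemma}

\subsubsection{Error estimates for parabolic equations}
Both theorems apply to each of the schemes (G), (C) and (R), to both liftings, and to $s\in\{2,3\}$.

\begin{theorem}\label{thm:post}
Let $u\in H^1(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap L^2(\Omega;X)$ solve \eqref{pde}. Suppose that $f$ is continuous in $t$, and that $|u|$, $|Au_0|$, $|f|$ and $\|u\|_{L^2(\Omega;X)}$ are at most $B_0$. Then, with probability at least $1-\delta$,
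\begin{equation}\label{post}
\|u-u_\theta\|\le C\Big(N^{-q}+\Lh(\theta)^{1/2}+\epsilon_P\Big)\qquad\text{for all }\theta\in\Theta_Q .
\end{equation}
The constant $C$ depends only on $k,K,T,F,Q,\kappa,B_0$ and a positive lower bound for $\lambda_1-\mu$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $u=\nu g$ solve \eqref{pde}, with $g\in\mathcal B^{s+1}(X)$, and let $M\ge2$. There is a constant $C_0=C_0(k,K,T)$ for which the following holds. Let $Q\ge Q_0:=C_0\|g\|_{\mathcal B}$, and let $\Theta$ be any set with $\Theta_{Q_0,M}\subset\Theta\subset\Theta_Q$. Suppose that
\begin{equation}\label{cases}
\ell\equiv1,\qquad\text{or}\qquad u_0=0,\qquad\text{or}\qquad M\ge4P+2 .
\end{equation}
Then, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
\begin{equation}\label{main}
\|u-u_\theta\|\le C\Bigg(N^{-q}+M^{-\frac12}+\sqrt{\frac{\Lambda\ln^3P+\ln(1/\delta)}{P}}+\Big(\Lh(\theta)-\inf_\Theta\Lh\Big)^{\frac12}\Bigg).
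\end{equation}
Without \eqref{cases}, the same holds with $(N/M)^{1/2}$ in place of $M^{-1/2}$. The constant $C$ depends only on $k,K,T,F,Q,\kappa$ and a positive lower bound for $\lambda_1-\mu$.
\end{theorem}

\begin{proof}
Theorems \ref{thm:post} and \ref{thm:main} are proved in Appendix \ref{app:main}.
\end{proof}

The last term of \eqref{main} is the optimization error, and it vanishes for a minimizer. For linear Galerkin elements we may take $q=2$. Thus \eqref{main} doubles the exponents of $N^{-1}$ and $P^{-1}$ in \eqref{old} and removes the factors $N$.

\begin{remark}
The theorem in \cite{fstw} is stated under Sobolev hypotheses. Its proof also uses that the coefficients divided by $\nu$ lie in $\mathcal B^3$, and that the residuals are bounded. For $q=1$, Theorem \ref{thm:post} needs only those Sobolev hypotheses and bounded data. Theorem \ref{thm:main} assumes more than \cite{fstw}, since time derivatives of $u/\nu$ must also lie in $\mathcal B^3$ (for $s=2$) or $\mathcal B^4$ (for $s=3$). Theorem \ref{thm:lower}(ii) shows that the order $N^{-2}$ does require additional time regularity.
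\end{remark}

\begin{remark}
The proof in \cite{fstw} bounds by $Q$ the ordinary path norms $\sum_m|c_m|(1+|\w_m|_1+|b_m|)$ of the networks $\omega_j$, $\partial_i\omega_j$ and $\partial_i^2\omega_j$. For $s=3$ that class lies between $\Theta_{Q,M}$ and $\Theta_{(d+1)^2Q}$, because $(1+|\w|_1)^2\le(d+1)(1+|\w|_2^2)$. It is therefore covered by Theorem \ref{thm:main}. The dimension enters \eqref{main} only through $\Lambda$ and the listed quantities, which may themselves depend on $d$. For example, $\kappa=2d$ for $A=-\Delta$ and $\nu=1-|\x|_2^2$ on the unit ball when $d\ge2$.
\end{remark}

\section{Lower bounds}\label{sec:lower}
We now consider the heat equation on $\Omega=(-1,1)^d$ with $u_0=0$ and $\nu(\x)=\prod_i\cos(\pi x_i/2)$. The positive constants $c,C$ in this section may depend on $d,k,T,Q$, but not on $N,M,P,\delta$.

\begin{theorem}\label{thm:lower}
Let $Q$ be sufficiently large, depending only on $d,k,T$. In (i) and (ii), use scheme (G), let $\Theta_{Q,1}\subset\Theta\subset\Theta_Q$, and let $N\ge C$.
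\begin{enumerate}
\item[(i)] There is a solution $u=\nu(\x)a(t)$, with $a$ a polynomial of degree at most $k+2$ and coefficients in $[-1,1]$, with the following property. With probability at least $1-\delta$, every minimizer $\theta$ of $\Lh$ over $\Theta$ satisfies
\[
\|u-u_\theta\|\ge cN^{-2\lceil k/2\rceil}-C\epsilon_P .
\]
\item[(ii)] For $k=1$ there is a solution $u=\nu(\x)a(t)$ with $\|a\|_{W^{2,\infty}}\le C$ for which, in the same sense, $\|u-u_\theta\|\ge cN^{-1}-C\epsilon_P$.
\item[(iii)] Consider any measurable method whose input is $(\x_p,f(\x_p,\cdot))_{p=1}^P$. There is a solution $u=\nu g$ with $\|g\|_{\mathcal B}\le1$ on which, with probability at least $1/2$, its error is at least $cP^{-1/2-(s+1)/d}$.
\item[(iv)] For each $M\ge2$ there is a solution $u=\nu g$ with $\|g\|_{\mathcal B}\le1$ such that
\[
\|u-u_\theta\|\ge c(M\ln M)^{-1/2-(s+1)/d}
\]
for every $N$ and every $\theta\in\Theta_Q$ whose networks have width at most $M$.
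\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

By (i), the Galerkin order in Theorem \ref{thm:main} is exact for every degree. By (iii) and (iv), no exponent larger than $1/2$ in $P$ or $M$ is valid in all dimensions. The loss of one order for even $k$ is consistent with the computations of \cite{fstw}. In their 20-dimensional linear example, the error of quadratic elements falls from $7.61\times10^{-3}$ at $N=20$ to $1.74\times10^{-3}$ at $N=40$, a factor of $4.4$. Scheme (R) recovers the order $k+1$ on the same trial space.

\section{Conclusion}\label{sec:concl}
We have shown that the statistical error bound of the hybrid FEM-PINN method does not deteriorate under refinement of the time mesh. Under \eqref{cases}, the same is true of the network approximation error. For the Galerkin projection, all three exponents are the best that hold in every dimension.

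Some questions remain. We do not bound the optimization error. For fixed $d$, our upper and lower bounds in $M$ and $P$ differ by logarithms and by $(s+1)/d$ in the exponent. We do not claim that the order $k$ of scheme (C) is sharp, nor that the factor $N^{1/2}$ is needed when \eqref{cases} fails. Finally, the condition $\mu<\lambda_1$ excludes Allen--Cahn equations with small diffusion.

\appendix
\section{Proofs of the lemmas}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:time}}
\paragraph{Galerkin projection:}
Let $W$ be the space of discontinuous piecewise polynomials of degree at most $k-1$, and let $\Pi$ be the $L^2$ projection onto $W$. Let $L_k$ be the Legendre polynomial on $[0,1]$ with $L_k(1)=1$, and define
\[
z(t)=(-1)^{kn}L_k\big((t-t_{n-1})/\tau\big),\qquad t\in\overline{I_n}.
\]
Then $z\in V$, $|z|\le1$, $z(t_n)=(-1)^{kn}$ and $(z,z)=T/(2k+1)$. An element of $V$ that is orthogonal to $W$ is a multiple of $z$ on each element. By continuity it is a multiple of $z$ on all of $[0,T]$. Since $z(0)=1$ and $\dim V_0=\dim W$, the map $\Pi:V_0\to W$ is bijective, and $V=V_0\oplus\operatorname{span}\{z\}$.

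Differentiation also maps $V_0$ bijectively onto $W$. Hence the form $(y',v)=(y',\Pi v)$ is nondegenerate on $V_0\times V_0$, and we may define $Jh\in V_0$ by
\[
((Jh)',v)=(h,v)\qquad\text{for all }v\in V_0 .
\]
Uniqueness gives $Jv'=v-v(0)$ for $v\in V$. Taking $v=Jh$ gives $(h,Jh)=\frac12Jh(T)^2\ge0$. This proves (b).

For $t\in I_n$, put
\[
G_t=\begin{cases}1-z&\text{on }[0,t_{n-1}],\\ \Pi\mathbf 1_{(0,t)}+\alpha_tz&\text{on }I_n,\\ \beta_tz&\text{on }(t_n,T].\end{cases}
\]
The numbers $\alpha_t$ and $\beta_t$ are chosen to match the values at $t_{n-1}$ and then at $t_n$. They are bounded by $C$, because $|z|=1$ at mesh points and $|\Pi\mathbf 1_{(0,t)}|\le C$. Thus $G_t\in V_0$, $|G_t|\le C$ and $\Pi G_t=\Pi\mathbf 1_{(0,t)}$. Also put $G_0=0$. It follows that
\[
Jh(t)=((Jh)',\mathbf 1_{(0,t)})=((Jh)',G_t)=(h,G_t).
\]
Expanding $G_t$ in the basis yields $|Jh(t)|\le C\sum_j|(h,\phi_j)|\le C|h|_*$. The bound $|h|_*\le C\|h\|_\tau$ follows from the Cauchy--Schwarz inequality on the supports of the $\phi_j$. This proves (a), and (e) is trivial.

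For (c), let $S_n=\int_0^{t_n}a'z\dd t$. For $t\in I_n$,
\begin{equation}\label{etaformula}
a(0)+Ja'(t)-a(t)=-S_{n-1}+\beta_t(S_N-S_n)+\int_{I_n}a'\,(G_t-\mathbf 1_{(0,t)}).
\end{equation}
Suppose that $\psi$ is bounded and orthogonal on $I_n$ to polynomials of degree $k-1$. Subtracting a Taylor polynomial from $a'$ gives
\begin{equation}\label{local}
\Big|\int_{I_n}a'\psi\Big|\le\|\psi\|_\infty\,\tau^j\|a^{(j+1)}\|_{L^1(I_n)},\qquad1\le j\le k .
\end{equation}
This applies to $\psi=z$ and to $\psi=G_t-\mathbf 1_{(0,t)}$. For $q\le k$, summation shows that every $S_n$ and the last term of \eqref{etaformula} are at most $C\tau^q\|a\|_X$ in modulus.

It remains to treat $q=k+1$ with $k$ odd. By \eqref{local}, a single element contributes at most $C\tau^{k+1}\|a^{(k+1)}\|_\infty\le C\tau^q\|a\|_X$. Since $z(t+\tau)=-z(t)$, two consecutive elements contribute
\[
\Big|\int_{I_n\cup I_{n+1}}a'z\Big|=\Big|\int_{I_n}\big(a'(t)-a'(t+\tau)\big)z(t)\dd t\Big|\le\tau^{k+1}\|a^{(k+2)}\|_{L^1(I_n\cup I_{n+1})},
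\]
again by \eqref{local}. Grouping the elements in pairs gives $|S_n|\le C\tau^q\|a\|_X$ for all $n$. Now (c) follows from \eqref{etaformula}.

For (d), set $\gamma=S_N/(z,z)$ and
\[
\mathcal Ra=a(0)+J(a'-\gamma z).
\]
The function $(\mathcal Ra-a)'+\gamma z$ is orthogonal to $V_0$ by the definition of $J$. It is orthogonal to $z$ because $(\mathcal Ra)'\in W$ and $(a',z)=\gamma(z,z)$. It is therefore orthogonal to all of $V$, including $\phi_0$. Hence $|(\mathcal Ra-a)'|_*=|\gamma|\,|z|_*\le C\tau^q\|a\|_X$. The bound on $\mathcal Ra-a$ follows from (a) and (c).

\paragraph{Collocation projection:}
Let $\mathcal I$ be elementwise interpolation of degree $K-1$ at the nodes, and put $Jh(t)=\int_0^t\mathcal Ih$. The quadrature weights are positive and comparable to $\tau$, which gives (a). Since $K\ge k$, we have $Jv'=v-v(0)$ for $v\in V$.

Let $y=Jh$. Then $(Jh,h)_\tau$ is the quadrature of $yy'$. On the reference element, $yy'$ has degree at most $2K-1$, and its coefficient $\gamma$ of $t^{2K-1}$ is nonnegative. The Gauss rule integrates it exactly. The Radau rule is exact for degree $2K-2$, so it exceeds the integral by $\gamma\int_0^1(1-t)\prod_{i<K}(t-s_i)^2\dd t\ge0$. In both cases $(Jh,h)_\tau\ge\frac12y(T)^2$, which proves (b). This is the classical algebraic stability of these rules.

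Next, $a(0)+Ja'(t)-a(t)=\int_0^t(\mathcal Ia'-a')$ and $\|\mathcal Ia'-a'\|_\infty\le C\tau^k\|a\|_X$. This proves (c) for scheme (C). In scheme (R), the rule is exact for degree $2k-2\ge k$. A complete element thus contributes at most $C\tau^{k+1}\|a^{(k+2)}\|_{L^1(I_n)}$, and the last, incomplete one at most $C\tau^{k+1}\|a\|_X$. This proves (c) for (R).

For (d) in scheme (R), take $\mathcal Ra=a(0)+Ja'\in V$, whose derivative equals $a'$ at all nodes. In scheme (C), take a standard linear spline quasi-interpolant $\mathcal Q$ with $\|\mathcal Qa-a\|_{W^{1,\infty}}\le C\tau^k\|a\|_{W^{k+1,\infty}}$ \cite[Chapter 6]{schumaker}. Then $\mathcal Ra=\mathcal Qa-\mathcal Qa(0)+a(0)$ satisfies (d).

Finally, (e) holds in scheme (C) because the rule is exact for degree $2k$. In scheme (R), $v|_{I_n}$ is determined by its values at the $k$ nodes of $I_n$ and at $t_{n-1}$. The latter point is either $0$ or a node of $I_{n-1}$, so (e) follows by scaling. \qed

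\subsection{Proof of Lemma \ref{lem:rep}}
Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(y-j)=1$, and let $h(y)=\chi(y)e^{iy}$. We first represent this one function. Take a standard smooth dyadic partition $1=\sum_{n\ge0}\psi_n$. Thus $\psi_0$ is supported in $|\xi|\le2$, and $\psi_n$ is supported in $2^{n-1}\le|\xi|\le2^{n+1}$ for $n\ge1$. The Fourier transform
\[
\Sigma(\xi)=\int\sigma'(y)e^{-i\xi y}\dd y=\frac{\pi\xi}{\sinh(\pi\xi/2)}
\]
is smooth and positive. Define $p_n$ by $\hat p_n(\xi)=i\xi\psi_n(\xi)\hat h(\xi)/\Sigma(2^{-n}\xi)$. On the support of $\psi_n$, every derivative of $1/\Sigma(2^{-n}\xi)$ is bounded uniformly in $n$. Since $\hat h$ is a Schwartz function, each Schwartz seminorm of $p_n$ is $O(2^{-4n})$.

The function $H_n(y)=\int\sigma(2^n(y-v))p_n(v)\dd v$ satisfies $\widehat{H_n'}=i\xi\psi_n\hat h$ and $H_n(+\infty)=\int p_n=0$. It is therefore the inverse transform of $\psi_n\hat h$. Summing over $n$, we obtain a complex measure $\Gamma$ on $\R^2$ with
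\[
h(y)=\int\sigma(\lambda y+\beta)\dd\Gamma(\lambda,\beta),\qquad\int(1+|\lambda|+|\beta|)^3\dd|\Gamma|<\infty .
\]

For $\x\in[-1,1]^d$ we have $e^{i\bm\xi\cdot\x}=\sum_{|j|\le|\bm\xi|_1+1}e^{ij}h(\bm\xi\cdot\x-j)$. Hence
\[
g(\x,t)=\operatorname{Re}\int\sum_{|j|\le|\bm\xi|_1+1}\int e^{ij}\hat g(\bm\xi,t)\,\sigma(\lambda\bm\xi\cdot\x+\beta-\lambda j)\dd\Gamma\dd\bm\xi .
\]
The sum has at most $3(1+|\bm\xi|_1)$ terms. With $\w=\lambda\bm\xi$ and $b=\beta-\lambda j$, we have
\[
\varpi(\w,b)\le 2^s(1+|\lambda|+|\beta|)^s(1+|\bm\xi|_1)^s .
\]
So the measure $\varpi(\w,b)\|\hat g(\bm\xi,\cdot)\|_X\dd|\Gamma|\dd\bm\xi$, summed over these $j$, has mass $Z\le C\|g\|_{\mathcal B}$. We may assume $Z>0$. Normalize this measure to a probability, and take
\[
a=\frac{Z}{\varpi(\w,b)\|\hat g(\bm\xi,\cdot)\|_X}\operatorname{Re}\Big(e^{ij}\frac{\mathrm d\Gamma}{\mathrm d|\Gamma|}\,\hat g(\bm\xi,\cdot)\Big).
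\]
Both assertions follow. \qed

\subsection{Proof of Lemma \ref{lem:rad}}
We have $A(\nu\sigma(\w\cdot\x+b))=\sum_{|\alpha|\le2}\beta_\alpha\w^\alpha\sigma^{(|\alpha|)}(\w\cdot\x+b)$ and $\sum_{|\alpha|\le2}|\w^\alpha|\le(1+|\w|_1)^2$. Hence $\kappa^{-1}\mathcal W$ and $\kappa^{-1}A\mathcal W$ lie in the absolutely convex hull of at most $(d+1)^2$ classes of the form $\beta\mathcal D_j$. Here $\beta$ is a fixed function with $|\beta|\le1$, $j\in\{0,1,2\}$, and
\[
\mathcal D_j=\big\{(1+|\w|_1+|b|)^{2-s}\sigma^{(j)}(\w\cdot\x+b):\w\in\R^d,\ b\in\R\big\}.
\]
These functions are bounded by $1$, which gives the first assertion.

Absolutely convex hulls do not increase $\Rad$. Neither does multiplication by $\beta$, by the contraction principle \cite[Chapter 4]{lt}. By the bounded differences inequality, a union of $n$ classes bounded by $1$ increases the largest complexity by at most $\sqrt{2\ln n/P}$. It thus suffices to prove $\Rad(\mathcal D_j)\le C\sqrt{\Lambda/P}$. Write $\psi=\sigma^{(j)}$.

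For $s=2$, use $\psi(y)=\psi(-\infty)+\int\mathbf 1_{\{y>v\}}\psi'(v)\dd v$ with $\psi'\in L^1$. Half-spaces have VC dimension $d+1$, so their indicators have complexity at most $C\sqrt{(d+1)/P}$ \cite[Section 8.3]{vershynin}.

For $s=3$, we reduce to the ReLU activation, following the idea of \cite{lmw}. Taylor's formula gives
\[
\psi(y)=\psi(0)+\psi'(0)y+\int_0^\infty\big[\psi''(v)(y-v)_++\psi''(-v)(-y-v)_+\big]\dd v ,
\]
and $\int(1+|v|)|\psi''(v)|\dd v<\infty$. Each element of $\mathcal D_j$ is therefore a signed mixture, of total variation at most $C$, of functions $(\tilde\w\cdot\x+\tilde b)_+$ with $|\tilde\w|_1+|\tilde b|\le1$. By contraction, these have at most twice the complexity of $\{1,x_1,\dots,x_d\}$. The latter is at most $\sqrt{2\ln(2d+2)/P}$. \qed

\section{Proofs of Theorems \ref{thm:post} and \ref{thm:main}}\label{app:main}
Here $\lesssim$ hides constants with the dependence stated in the theorems. Under the hypotheses of Theorem \ref{thm:main}, $u\in C^1([0,T];C^2(\overline\Omega))$. The hypotheses of Theorem \ref{thm:post} then hold with $B_0$ controlled by $k,K,T,F,Q,\kappa$.

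For $\theta\in\Theta_Q$ and every $t$, the function $u_\theta(\cdot,t)$ belongs to
\[
\mathcal U=\{\beta u_0+\nu\omega:\ |\beta|\le C_k,\ \|\omega\|_{\mathcal P}\le C_kQ\}.
\]
This class is uniformly bounded and does not depend on $N$. Let $L$ be the maximum of $|F'|$ on a symmetric interval containing the values of $u$ and of all elements of $\mathcal U$.

\paragraph{Stability:}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\Omega,\tau}$ be the inner product and norm of $L^2(\Omega;L^2_\tau)$. Applying $J$ in the time variable, define
\[
e=u_\theta-u,\qquad\rho_\theta=JR_\theta,\qquad\eta=u_0+J\partial_tu-u .
\]
We claim that
\begin{equation}\label{stab}
\|e\|_{\Omega,\tau}\le\Big(1+\frac L{\lambda_1-\mu}\Big)\|\rho_\theta+\eta\|_{\Omega,\tau}.
\end{equation}
Write $F(u_\theta)-F(u)=ce$, where $c(\x,t)\ge-\mu$ and $|c|\le L$. Then $R_\theta=\partial_te+Ae+ce$. Lemma \ref{lem:time}(b) gives $J\partial_te=e-\eta$, so
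\begin{equation}\label{integrated}
e+J(Ae+ce)=\rho_\theta+\eta .
\end{equation}

Let a subscript $i$ denote the coefficient along the $i$-th orthonormal eigenfunction of $A$. The operator $J$ is bounded on $L^2_\tau$ and satisfies $(Jh,h)_\tau\ge0$. By the Lax--Milgram lemma, $I+\lambda_iJ$ has an inverse of norm at most $1$. Define $e^{(1)}$ by $e^{(1)}_i=(I+\lambda_iJ)^{-1}(\rho_\theta+\eta)_i$. Then $\|e^{(1)}\|_{\Omega,\tau}\le\|\rho_\theta+\eta\|_{\Omega,\tau}$.

By \eqref{integrated}, the remainder $e^{(2)}=e-e^{(1)}$ satisfies $e^{(2)}_i=-Jh_i$ with $h_i=\lambda_ie_i^{(2)}+(ce)_i$. Hence $(h_i,e_i^{(2)})_\tau\le0$. Using $\lambda_i\ge\lambda_1$ and summing over $i$, we obtain
\[
\lambda_1\|e^{(2)}\|_{\Omega,\tau}^2\le-\langle ce,e^{(2)}\rangle\le\mu\|e^{(2)}\|^2_{\Omega,\tau}+L\|e^{(1)}\|_{\Omega,\tau}\|e^{(2)}\|_{\Omega,\tau}.
\]
This proves \eqref{stab}.

\paragraph{Finite element approximation error:}
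Apply Lemma \ref{lem:time}(c),(d) to $u(\x,\cdot)$ and integrate over $\Omega$. Both $\eta$ and $\mathcal Ru-u$ are then $\lesssim N^{-q}$, in the norms $\|\cdot\|$ and $\|\cdot\|_{\Omega,\tau}$. Since $(u_\theta-\mathcal Ru)(\x,\cdot)\in V_0$, Lemma \ref{lem:time}(e) and \eqref{stab} give
\begin{equation}\label{det}
\|u_\theta-u\|\lesssim\|u_\theta-\mathcal Ru\|_{\Omega,\tau}+N^{-q}\lesssim\|\rho_\theta\|_{\Omega,\tau}+N^{-q}.
\end{equation}

\paragraph{Statistical error:}
By Lemma \ref{lem:time}(a),(b),
\begin{equation}\label{rho}
\rho_\theta(\cdot,t)=u_\theta(\cdot,t)-u_0+\int G_t(t')\big(Au_\theta+F(u_\theta)-f\big)(\cdot,t')\,\mathrm d_\tau t' .
\end{equation}
No time derivative occurs in this formula. Consider the class of scalar functions
\[
\mathcal G=\{\rho_\theta(\cdot,t):\theta\in\Theta_Q,\ 0\le t\le T\}.
\]
Its elements are bounded by a constant $B\lesssim1$. Insert \eqref{rho} in the Rademacher sum, and use $|G_t|\le C$ before taking the supremum. The fixed bounded functions $u_0$ and $f(\cdot,t')$ each contribute $\lesssim P^{-1/2}$ in expectation. Therefore
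\[
\Rad(\mathcal G)\lesssim\Rad(\mathcal U)+\Rad(A\mathcal U)+\Rad(F\circ\mathcal U)+P^{-1/2}\lesssim\sqrt{\Lambda/P}.
\]
Here we used Lemma \ref{lem:rad} and the contraction bound $\Rad(F\circ\mathcal U)\le2L\,\Rad(\mathcal U)$.

Lemma \ref{lem:time}(a) also gives $|\rho_\theta(\x_p,t)|\lesssim|R_\theta(\x_p,\cdot)|_*$. Hence $P^{-1}\sum_p\rho_\theta(\x_p,t)^2\lesssim\Lh(\theta)$ for every $t$. This step uses that the samples are common to all times. By Lemma \ref{lem:sst}, with probability at least $1-\delta$,
\begin{equation}\label{stat}
\sup_{0\le t\le T}\|\rho_\theta(\cdot,t)\|_{L^2(\Omega)}^2\lesssim\Lh(\theta)+\epsilon_P^2\qquad\text{for all }\theta\in\Theta_Q .
\end{equation}
Together with \eqref{det}, this proves Theorem \ref{thm:post}.

\paragraph{Neural network approximation error:}
Assume now that $u=\nu g$, and fix arbitrary points $\x_1,\dots,\x_P$. We use Maurey's sampling argument \cite{barron} in the Hilbertian seminorm
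\[
[v]^2=\frac1P\sum_{p=1}^P\Big(|\partial_tv(\x_p,\cdot)|_*^2+\|Av(\x_p,\cdot)\|_\tau^2+\|v(\x_p,\cdot)\|_\tau^2\Big).
\]
Lemma \ref{lem:time}(a) gives $\Lh(\theta)\lesssim[u_\theta-u]^2$ for $\theta\in\Theta_Q$. For a single neuron and a function $y(t)$,
\begin{equation}\label{atom}
[\nu\sigma(\w\cdot\x+b)\,y]\lesssim\varpi(\w,b)\big(|y'|_*+\|y\|_\infty\big).
\end{equation}

Take $(a,\w,b)$ from Lemma \ref{lem:rep}. Its weight bound allows us to differentiate under the expectation once in $t$ and twice in $\x$. Put
\[
\tilde a=a-a(0),\qquad Y=\nu\sigma(\w\cdot\x+b)\,\mathcal R\tilde a .
\]
Since $u-u_0=\E[\nu\sigma(\w\cdot\x+b)\tilde a]$, Lemma \ref{lem:time}(d) and \eqref{atom} give $[u_0+\E Y-u]\lesssim N^{-q}$. They also give $[Y]\lesssim1$, because $|\tilde a'|_*\lesssim\|a'\|_\infty\lesssim\|a\|_X$.

Let $M_1=\lceil M/2\rceil$ and $v=u_0+M_1^{-1}\sum_{m=1}^{M_1}Y_m$, with independent copies $Y_m$ of $Y$. The bias--variance identity shows that some realization satisfies
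\begin{equation}\label{maurey}
[v-u]^2\lesssim N^{-2q}+M^{-1}.
\end{equation}
Each $\mathcal R\tilde a_m$ lies in $V_0$ and has coefficients bounded by $C\|a_m\|_X$. Thus $v=u_0+\nu\sum_{j\ge1}\omega_j\phi_j$, where the $\omega_j$ share $M_1$ neurons and $\|\omega_j\|_{\mathcal P}\le C\|g\|_{\mathcal B}$ with $C=C(k,K,T)$. If $\ell\equiv1$ or $u_0=0$, then $v$ already has the form \eqref{ansatz}.

Now let $\ell=\phi_0$ and $M_2=\lfloor M/2\rfloor$. Let $\omega^0$ be a convex combination of at most $M_2$ realizations of $a(0)\sigma(\w\cdot\x+b)$, so that $\|\omega^0\|_{\mathcal P}\le C\|g\|_{\mathcal B}$. Since $\sum_{j\ge1}\phi_j=1-\phi_0$, the parameter $\theta=(\omega_j+\omega^0)_{j\ge1}$ gives
\[
u_\theta=v+(1-\phi_0)r,\qquad r=\nu\omega^0-u_0 .
\]
As $|\phi_0'|_*^2\lesssim N$, we have
\begin{equation}\label{layer}
[u_\theta-v]^2\lesssim\frac NP\sum_{p=1}^P\big(r(\x_p)^2+(Ar)(\x_p)^2\big).
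\end{equation}
Independent sampling provides an $\omega^0$ for which the right side is $\lesssim N/M$.

If $M\ge4P+2$, the right side can be made zero. Indeed, $(u_0(\x_p),Au_0(\x_p))_{p\le P}\in\R^{2P}$ is the mean of the corresponding bounded random vector for $\nu a(0)\sigma(\w\cdot\x+b)$. In finite dimensions, the mean of a random vector lies in the convex hull of its values. By Carath\'eodory's theorem, $2P+1\le M_2$ of these values suffice.

In all cases the resulting parameter lies in $\Theta_{Q_0,M}$ if $C_0$ is large enough. By \eqref{maurey} and \eqref{layer}, for every sample,
\begin{equation}\label{inf}
\inf_\Theta\Lh\lesssim N^{-2q}+\begin{cases}1/M&\text{if \eqref{cases} holds},\\ N/M&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{Total error:}
Write $\Lh(\theta)=\inf_\Theta\Lh+(\Lh(\theta)-\inf_\Theta\Lh)$ in \eqref{post} and apply \eqref{inf}. This proves Theorem \ref{thm:main}. \qed

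\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\paragraph{Number of time elements:}
For odd $k$, take $a=t^{k+1}$. Its $L^2$ distance from $V$ is at least $c\tau^{k+1}$, which proves (i) in this case. The other claims in (i) and (ii) both assert the order $N^{-k}$. For these, take
\[
a=\alpha t^{k+1}+\beta t^{k+2}\quad(k\text{ even}),\qquad a=\tau^2(\alpha+\beta t)\sin(\pi t/\tau)\quad(k=1).
\]
Let $\lambda=d\pi^2/4$, so that $-\Delta\nu=\lambda\nu$. The conditions
\begin{equation}\label{exact}
\big((y-a)'+\lambda(y-a),v\big)=0\qquad\text{for all }v\in V
\end{equation}
are $kN+1$ homogeneous equations for the $kN+2$ unknowns $(y,\alpha,\beta)\in V_0\times\R^2$. They therefore have a nonzero solution. If $\alpha=\beta=0$, testing with $y$ gives $y=0$. We may thus normalize $\alpha^2+\beta^2=1$. Then $a$ has the required bounds, and $u=\nu a$ has a uniformly bounded source term.

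Put $\eta=Ja'-a$. From \eqref{exact} we get $(I+\lambda J)(y-a)=\eta$, and therefore
\begin{equation}\label{equiv}
\|y-a\|_\tau\le\|\eta\|_\tau\le C\|y-a\|_\tau .
\end{equation}
Also, $y=Ja'-\lambda J(y-a)$ is uniformly bounded. For large $Q$, the function $\nu y$ is therefore realized in $\Theta_{Q,1}$ by the constant neuron $\sigma(1)$. Its loss is zero by \eqref{exact}, so every minimizer $\theta$ has $\Lh(\theta)=0$.

Equation \eqref{exact} also gives $\rho_\theta=(I+JA)(u_\theta-\nu y)$. By the bound on $(I+\lambda_iJ)^{-1}$ and by \eqref{stat}, we have $\|u_\theta-\nu y\|\le\|\rho_\theta\|\le C\epsilon_P$ with probability at least $1-\delta$. In view of \eqref{equiv}, it remains to show that $\|\eta\|_\tau\ge c\tau^k$.

For even $n$ we have $z(t_n)=1$. Hence $G_{t_n}=(1-z)\mathbf 1_{(0,t_n)}$ and $\eta(t_n)=-S_n$. We claim that
\[
S_n=\tau^kp(t_n)+O(\tau^{k+1}),
\]
where $p$ lies in a compact set of nonzero quadratic polynomials that is independent of $N$. For even $k$, Taylor expansion gives
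\[
\int_{I_m}a'z=c_k\tau^{k+1}a^{(k+1)}(t_{m-1})+O(\tau^{k+2}),\qquad c_k=\frac1{k!}\int_0^1t^kL_k(t)\dd t>0 .
\]
Since $a^{(k)}(0)=0$, the claim holds with $p=c_ka^{(k)}$. For $k=1$ we have $a'=\pi\tau(\alpha+\beta t)\cos(\pi t/\tau)+O(\tau^2)$. The product $z(t)\cos(\pi t/\tau)$ is $\tau$-periodic with mean $4/\pi^2$, so the claim holds with $p=\frac4\pi(\alpha t+\beta t^2/2)$.

In both cases, $\eta$ is uniformly within $O(\tau^{k+1})$ of some $v\in V$. By scaling and the claim, $\|v\|_\tau^2\ge c\tau\sum_{n\text{ even}}v(t_n)^2\ge c\tau^{2k}$ for large $N$. This proves (i) and (ii).

\paragraph{Number of samples:}
We use the standard construction with disjoint bumps; see \cite[Chapter 2]{tsybakov}. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. For an integer $n\ge1$ and signs $\varsigma=(\varsigma_{\bm j})$, let
\[
h_\varsigma(\x)=\sum_{\bm j\in\{0,\dots,n-1\}^d}\varsigma_{\bm j}\,\psi(2n\x-\bm j).
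\]
The supports are disjoint, so $\|\partial^\alpha h_\varsigma\|_{L^2(\R^d)}\le C_\alpha n^{|\alpha|}$. Fix an integer $m>s+1+d/2$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\int(1+|\bm\xi|_1)^{s+1}|\hat h_\varsigma|\dd\bm\xi\le Cn^{s+1+d/2}\big\|(1+|\bm\xi|_1/n)^m\hat h_\varsigma\big\|_{L^2}\le Cn^{s+1+d/2}.
\]
Thus $g_\varsigma=\varepsilon_nt\,h_\varsigma$ satisfies $\|g_\varsigma\|_{\mathcal B}\le1$ with $\varepsilon_n=cn^{-s-1-d/2}$. Since $\nu\ge2^{-d/2}$ on the supports,
\begin{equation}\label{sep}
\|\nu(h_\varsigma-h_{\varsigma'})\|^2_{L^2(\Omega)}\ge cn^{-d}\,\#\{\bm j:\varsigma_{\bm j}\ne\varsigma'_{\bm j}\}.
\end{equation}

Take $n=\lceil(2P)^{1/d}\rceil$. For any sample, at least half of the supports contain no sample point. Pair each $\varsigma$ with the vector obtained by reversing the signs on all such supports. The two solutions give the method the same input, and by \eqref{sep} they are at distance at least $c\varepsilon_n$. So, for every sample, the error is at least $c\varepsilon_n/2$ for at least half of the sign vectors. Averaging over the sample proves (iii).

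\paragraph{Network width:}
For $n^d\ge8$, the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov} provides at least $2^{n^d/8}$ sign vectors that differ pairwise in at least $n^d/8$ places. By \eqref{sep}, the corresponding functions $\varepsilon_n\nu h_\varsigma$ are $5\varepsilon$-separated in $L^2(\Omega)$, where $\varepsilon=c\varepsilon_n\le1/2$.

Suppose that each of the solutions $\nu g_\varsigma$ is within $(T/2)^{3/2}\varepsilon$ of some $u_\theta$ as in (iv). Then for each of them there is $t\in[T/2,T]$ with
\[
\|u_\theta(\cdot,t)/t-\varepsilon_n\nu h_\varsigma\|_{L^2(\Omega)}\le\varepsilon .
\]
Here $u_\theta(\cdot,t)/t=\nu\omega$, where $\omega$ has width at most $(k+1)M$ and $\|\omega\|_{\mathcal P}\le C$.

These networks have a uniform $\varepsilon$-net with at most $(CM/\varepsilon)^{CM}$ elements. To build it, delete the neurons with $|\w|_1>C'/\varepsilon$ and clip the remaining biases to $|b|\le2C'/\varepsilon$. Then round all parameters to a grid of mesh $\varepsilon/(C'M)$. For large $C'$, each step changes $\omega$ by at most $\varepsilon/3$ on $\Omega$.

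Since $|\nu|\le1$, distinct sign vectors require distinct elements of the net. Hence $n^d\le CM\ln(Mn)$. This fails for $n=\lceil(C_1M\ln M)^{1/d}\rceil$ with $C_1$ large, which proves (iv). \qed

\end{document}
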